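\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\T}{\mathcal T}
\newcommand{\ce}{c_{\rm eff}}
\newcommand{\ra}{\rho_{\rm at}}
\newcommand{\rc}{\rho_{\rm co}}

\begin{document}

\title{Stationary mean-field chaos in a random non-gradient dynamics with heterogeneous relaxation rates: uniqueness, solitons and a critical phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the motion of $N$ degrees of freedom with an arbitrary bounded spectrum of positive relaxation rates, in the mean-field limit $N\to\infty$. The coupling is a short-range, homogeneous and isotropic Gaussian force with independent components (no gradient part). We prove that the mean-field equations have a non-zero ergodic stationary state exactly when the coupling $c$ exceeds the topology trivialisation threshold $c_t$ of Lacroix-A-Chez-Toine and Fyodorov. This state is unique and has a positive Lyapunov exponent. Suitably prepared trajectories of the large finite system follow it for any fixed time. It is also the only possible long-time limit of the mean-field motion from Gaussian initial data, although we do not prove that this limit exists. For a density of rates vanishing as $\lambda^{\eta-1}$ with $\eta>2$, we obtain the universal shape of its autocorrelation at the threshold, and find a transition at $\eta=7/3$ that leaves no trace in the complexity of equilibria. For $\eta>7/3$ the shape is a soliton of the fractional Korteweg--de Vries equation. For $2<\eta<7/3$ the state is critical without fine tuning: on a whole interval of couplings above $c_t$, its effective coupling equals $c_t$ exactly and its correlations decay as the non-integrable power $t^{2-\eta}$.
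\end{abstract}

\section{Introduction and definition of the model}

A standard caricature of a large complex system is the set of equations
\begin{equation}\label{ode}
\partial_t x_i=-\mu_i x_i+f_i({\bf x}),\qquad i=1,\dots,N,
\end{equation}
in which each variable relaxes at its own rate $\mu_i>0$ and feels a random force produced by the others. May \cite{May} found the point at which the linear version loses stability. For nonlinear Gaussian forces and equal rates, Fyodorov and Khoruzhenko \cite{FK} showed that the mean number of equilibria becomes exponentially large at the same point, and the stability of these equilibria was analysed in \cite{BFK}. Unequal rates, bounded away from zero, were treated for gradient flows in \cite{BBM}.

Lacroix-A-Chez-Toine and Fyodorov \cite{LF} extended the count to non-gradient forces and to rate distributions $n(d\lambda)$ that reach down to zero, as they do in a problem of wave scattering \cite{SZ}. Assuming self-averaging of a determinant, they found that the annealed complexity becomes positive when the coupling $c$ exceeds a threshold $c_t$. They expressed the complexities of all equilibria and of stable equilibria through two positive numbers $\Upsilon(c)$ and $\nu(c)$. These quantities are defined by
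\begin{equation}\label{LFq}
\frac1{c_t}=\int\frac{n(d\lambda)}{\lambda^2},\qquad
\frac1c=\int\frac{n(d\lambda)}{\lambda^2+\Upsilon^2}=\int\frac{n(d\lambda)}{(\lambda+\nu)^2}.
\end{equation}
For a density vanishing as $\lambda^{\eta-1}$, the behaviour of the complexities at the threshold changes at $\eta=2$, $3$ and $4$. The typical number of equilibria has since been computed by the replica method \cite{LLR}.

Equilibria are counted in the hope of learning how the system moves, and \cite{LLR} names this link as a central next step. For a single rate, the motion of such systems is described by the dynamical mean-field theory of Sompolinsky, Crisanti and Sommers \cite{SCS,CS}. There the autocorrelation obeys Newton's equation for one particle, and the chaotic state is read off from a phase portrait. This theory has been compared with the count of equilibria in \cite{WT,FPRU}, and its behaviour near the transition has been related to solitons in \cite{MRT}. With a spectrum of rates the one-particle picture is lost, because the equation becomes non-local in time. Related models with several time scales have been studied largely by solving the mean-field equations numerically \cite{MGS,SIM}.

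Here we analyse the non-local problem rigorously for forces with no gradient part. We have two goals:
\begin{itemize}
\item[(i)] to show, for every spectrum, that there is a unique non-zero ergodic stationary state exactly when $c>c_t$, and that it is chaotic;
\item[(ii)] to find the universality classes of this state for power law spectra with $c_t>0$.
\end{itemize}
Near the threshold, $\Upsilon$ turns out to be the frequency scale of the motion and $\nu$ the scale of its Lyapunov exponent. The dynamics also has a transition of its own, at $\eta=7/3$. The reason is that for $2<\eta<4$ the rescaled autocorrelation solves $|\partial_t|^{\eta-2}U+mU=U^2$, and $\eta=7/3$ is the value at which the quadratic term is critical for the Sobolev embedding. Below it no soliton exists, and the system sets the mass $m$ to zero.

\subsection{Definition of the model}

We write $\|{\bf x}\|^2=N^{-1}\sum_i x_i^2$ and denote expectations by $\av{\cdot}$. The rates lie in a fixed interval $(0,\mu]$, and their empirical distribution converges weakly to a probability measure $n$ on $(0,\mu]$. The force is a centred Gaussian field with
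\begin{equation}\label{cov}
\av{f_i({\bf x})f_j({\bf y})}=c\,\delta_{ij}\,F(\|{\bf x}-{\bf y}\|^2),\qquad
F(s)=\int_0^\infty e^{-rs}\,\gamma(dr).
\end{equation}
Here $\gamma$ is a positive measure with $\int(r^{-1}+r^2)\gamma(dr)<\infty$, so that $F$ is integrable and twice continuously differentiable. We normalise $F'(0)=-1/2$. An example is $F(s)=e^{-s/2}$. The entries of the Jacobian of ${\bf f}$ are then independent with variance $c/N$, which is the case $\tau=0$ of \cite{LF}. These assumptions hold throughout. We set
\[
v(s)=2[F(0)-F(s)],\qquad b=F''(0),\qquad \hat K(\omega)=\int\frac{n(d\lambda)}{\lambda^2+\omega^2}.
\]
The function $v$ is increasing and strictly concave, and $v(s)=s-bs^2+o(s^2)$ at the origin. Note that $c_t=1/\hat K(0)$ may be zero.

As $N\to\infty$ at fixed times, a variable with rate $\lambda$ is driven by a centred Gaussian process $\xi$ determined self-consistently (Appendix \ref{app}):
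\begin{equation}\label{mf}
\begin{gathered}
\partial_t y_\lambda=-\lambda y_\lambda+\xi,\qquad \av{\xi(t)\xi(s)}=cF(\Delta(t,s)),\\
\Delta(t,s)=\int n(d\lambda)\av{(y_\lambda(t)-y_\lambda(s))^2}.
\end{gathered}
\end{equation}
The function $\Delta(t,s)$ is the limit of $\|{\bf x}(t)-{\bf x}(s)\|^2$. The time-translation invariant form of \eqref{mf} is the following.

\medskip\noindent{\bf Definition.} A \emph{stationary state} is a continuous function $\Delta:\mathbb R\to[0,\infty)$ such that, for some finite symmetric positive measure $\sigma$,
\begin{equation}\label{state}
\phi(t):=2cF(\Delta(t))=\int\cos(\omega t)\,\sigma(d\omega),\qquad
\Delta(t)=\int_{\omega\ne0}(1-\cos\omega t)\,\hat K(\omega)\,\sigma(d\omega).
\end{equation}
It is \emph{ergodic} if $\sigma$ has no atom outside the origin, which means that the velocities have no undamped periodic component. The state $\Delta\equiv0$ describes rest.

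\medskip
To define the Lyapunov exponent, put $k(t)=\int e^{-\lambda t}n(d\lambda)$. For a bounded function $W\ge0$, let $d_W$ solve
\begin{equation}\label{lin}
d_W(t,s)=k(t+s)+\int_0^t\!\!\int_0^s k(t-t'+s-s')\,W(t',s')\,d_W(t',s')\,ds'dt'.
\end{equation}
For a stationary state we take $W(t,s)=cv'(\Delta(t-s))$ and set
\[
d(t)=d_W(t,t),\qquad \Lambda=\lim_{t\to\infty}\frac{\ln d(t)}{2t}.
\]
We show below that the limit exists. Theorem \ref{T2} identifies $d(t)$ with the growth of the squared distance between two nearby trajectories.

Section \ref{res} states the results. Section \ref{gen} proves those valid for every spectrum, and section \ref{pow} those for power law spectra. Section \ref{con} lists what remains open. The passage from \eqref{ode} to \eqref{mf} is given in the appendix.

\section{Summary of the main results}\label{res}

\subsection{Generic spectrum}

\begin{theorem}[Stationary states]\label{T1}
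\begin{itemize}
\item[(i)] If $c\le c_t$, the only stationary state is $\Delta\equiv0$.
\item[(ii)] If $c>c_t$, there is exactly one non-zero ergodic stationary state $\Delta_c$. It is strictly increasing on $[0,\infty)$, it is bounded if and only if $c_t>0$, and
\begin{equation}\label{univ}
c\,v'(\Delta_c(t))\,\hat K(\pi/t)\le1\qquad\text{for all }t>0.
\end{equation}
Every other stationary state is almost periodic.
\item[(iii)] The Lyapunov exponent of $\Delta_c$ satisfies $0<\Lambda\le\nu(c)$.
\end{itemize}
\end{theorem}

The next theorem ties this state to the system \eqref{ode}. Limits in $N$ hold in probability, uniformly on bounded sets of times.

\begin{theorem}[Selection and realisation]\label{T2}
\begin{itemize}
\item[(i)] Let the $x_i(0)$ be i.i.d.\ centred Gaussian variables of positive variance, independent of ${\bf f}$. Then $\|{\bf x}(t)-{\bf x}(s)\|^2$ has a deterministic limit $\Delta(t,s)$ as $N\to\infty$. If $c<c_t$, then $\Delta(T+t,T)\to0$ as $T\to\infty$ for every $t$. If $c>c_t$ and $\lim_{T\to\infty}\Delta(T+t,T)$ exists for every $t$, then this limit is $\Delta_c(t)$. In particular, for $c>c_t$ the mean-field motion does not come to rest.
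\item[(ii)] If $c>c_t$, there are random initial conditions ${\bf x}(0),{\bf x}'(0)$, depending on ${\bf f}$, such that $\|{\bf x}(0)-{\bf x}'(0)\|\to0$ and the solutions of \eqref{ode} satisfy
\[
\|{\bf x}(t)-{\bf x}(s)\|^2\to\Delta_c(t-s),\qquad
\frac{\|{\bf x}(t)-{\bf x}'(t)\|^2}{\|{\bf x}(0)-{\bf x}'(0)\|^2}\to d(t).
\]
\end{itemize}
\end{theorem}

The initial conditions in (ii) are produced by switching the coupling on slowly while an external noise is switched off.

\medskip\noindent{\bf Remark 1.} When $c_t=0$, the chaotic state exists at arbitrarily weak coupling and wanders without bound. For $F(s)=e^{-s/2}$ and a density of rates vanishing as $\lambda^{\eta-1}$ with $\eta<2$, Eq.\ \eqref{univ} gives $\Delta_c(t)\ge2(2-\eta)\ln t-O(1)$. This covers the exponent $\eta=3/2$ of the scattering problem, though not its correlated forces.

\subsection{Power law spectrum}

Suppose now that near the origin $n$ has a density with
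\begin{equation}\label{PL}
n_\mu(\lambda)\sim C\lambda^{\eta-1}\quad(\lambda\to0),\qquad C>0,\quad \eta>2 .
\end{equation}
Then $c_t>0$. For $c>c_t$ we put
\begin{gather*}
\epsilon=c-c_t,\qquad \alpha=\min(\eta-2,2),\qquad s_\infty=\Delta_c(\infty),\\
u(t)=s_\infty-\Delta_c(t),\qquad \ce=c\,v'(s_\infty).
\end{gather*}
The function $u$ is twice the connected autocorrelation of the variables, averaged over the rates. To leading order, $cv'(s)/N$ is the covariance of a typical Jacobian entry at two points at squared distance $s$. The \emph{effective coupling} $\ce$ therefore measures the part of the Jacobian that survives time averaging. By \eqref{univ} we always have $\ce\le c_t$. We call the state \emph{critical} if $\ce=c_t$. The notation $A\asymp B$ means that $A/B$ stays between two positive constants.

The shape of $u$ at the threshold is governed by the problem
\begin{equation}\label{prof}
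|\partial_t|^\alpha U+mU=U^2,\qquad U(0)=\frac{1+m}2,\qquad 0\le m\le1 .
\end{equation}
The unknowns are the number $m$ and an even, Lipschitz, $C^1$ function $U$ that is non-increasing on $[0,\infty)$ and tends to $0$. The equation is understood as $U=J*[(1-m)U+U^2]$, where $J$ is the probability density with Fourier transform $(1+|\omega|^\alpha)^{-1}$.

\begin{theorem}[Threshold behaviour]\label{T3}
Assume \eqref{PL}. Problem \eqref{prof} has exactly one solution $(U_\alpha,m_\alpha)$. As $c\downarrow c_t$,
\[
\frac{cb}{\epsilon}\,u\Big(\frac t{\Upsilon(c)}\Big)\to U_\alpha(t)\ \text{ uniformly on }\mathbb R,\qquad
\frac{c_t-\ce}{\epsilon}\to m_\alpha,\qquad \Lambda\asymp\nu(c).
\]
If $\eta\le7/3$, then $m_\alpha=0$. If $\eta>7/3$, then
\[
m_\alpha=\frac1{2Q_\alpha(0)-1}>0,\qquad U_\alpha(t)=m_\alpha Q_\alpha(m_\alpha^{1/\alpha}t),
\]
where $Q_\alpha$ is the even positive ground state of $|\partial_t|^\alpha Q+Q=Q^2$.
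\end{theorem}

The profile thus depends on $\eta$ alone. It is explicit in three cases:
\[
\begin{array}{lll}
\eta\ge4: & U=\frac34\cosh^{-2}(t/\sqrt8), & m=\frac12\quad\text{(Korteweg--de Vries soliton)},\\[1ex]
\eta=3: & U=6/(9+t^2), & m=\frac13\quad\text{(Benjamin--Ono soliton)},\\[1ex]
\eta=\frac73: & U=\frac12(1+t^2/t_0^2)^{-1/3}, & m=0,\quad t_0=16\,\Gamma(\frac23)^3/\Gamma(\frac13)^3 .
\end{array}
\]
Below $\eta=7/3$ the difference $c_t-\ce$ vanishes identically near the threshold.

\begin{theorem}[The critical phase]\label{T4}
Assume \eqref{PL} and $c>c_t$.
\begin{itemize}
\item[(i)] If $2<\eta<7/3$, there is $c_1>c_t$ such that for every $c\in(c_t,c_1)$
\[
\ce=c_t\qquad\text{and}\qquad u(t)\asymp t^{2-\eta}\quad(t\to\infty).
\]
\item[(ii)] We have $\ce<c_t$ in each of the following cases: $\eta>7/3$ and $c$ is close to $c_t$; $\eta\ge3$ and $c$ is arbitrary; $\eta>2$ and $c$ is large. Whenever $\ce<c_t$, we have $u(t)\asymp t^{1-\eta}$ as $t\to\infty$.
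\end{itemize}
\end{theorem}

\noindent{\bf Remark 2.} For $2<\eta<7/3$ the stationary state therefore undergoes at least one further transition as $c$ increases, from an infinite to a finite correlation time $\int u/u(0)$. Neither this transition nor the value $7/3$ is visible in the complexities of \cite{LF}.

\section{Derivation of the chaotic state for a generic spectrum}\label{gen}

For a bounded, continuous, even function $h$ define
\begin{equation}\label{Tdef}
h_\lambda^\pm(t)=\int_0^\infty e^{-\lambda a}h(t\pm a)\,da,\qquad
\T h(t)=\frac12\int_0^t dt'\int n(d\lambda)\,[h^-_\lambda(t')-h^+_\lambda(t')].
\end{equation}
We have $(h^\pm_\lambda)'=\pm(\lambda h_\lambda^\pm-h)$ and $h_\lambda^+(0)=h_\lambda^-(0)$. Hence $|h_\lambda^+-h_\lambda^-|\le4|t|\sup|h|$, and
\begin{equation}\label{two}
(\T h)''=h-P*h,\qquad (h_\lambda^+h_\lambda^-)'=h\,(h_\lambda^+-h_\lambda^-),
\end{equation}
where $P(t)=\int n(d\lambda)\frac\lambda2e^{-\lambda|t|}$ is a probability density. Since $1-\hat P=\omega^2\hat K$ for $\omega\neq0$, the second equation in \eqref{state} is equivalent to $\Delta=\T\phi$. If $h$ is also locally Lipschitz and non-increasing on $[0,\infty)$, integration by parts gives, for $t>0$,
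\begin{equation}\label{G}
(\T h)'(t)=\int_0^\infty G(t,s)\,|h'(s)|\,ds,\qquad
G(t,s)=\int n(d\lambda)\,\frac{e^{-\lambda|t-s|}-e^{-\lambda(t+s)}}{2\lambda}>0 .
\end{equation}

We shall twice use Schur's test. If a symmetric kernel $A\ge0$ and a function $p>0$ satisfy $Ap\le\beta p$ pointwise, then $(\varphi,A\varphi)\le\int\beta\varphi^2$ for all real $\varphi$. Indeed $2\varphi(t)\varphi(s)\le\varphi(t)^2p(s)/p(t)+\varphi(s)^2p(t)/p(s)$.

\subsection{The threshold}\label{exist}

Every stationary state is $C^2$ and satisfies $-\phi''(0)=c\Delta''(0)$. This is the sum rule
\begin{equation}\label{sum}
\int_{\omega\ne0}\omega^2\,[c\hat K(\omega)-1]\,\sigma(d\omega)=0 .
\end{equation}
If $c\le c_t$, the bracket is negative. Then $\sigma$ is concentrated at $0$ and $\Delta\equiv0$, which proves Theorem \ref{T1}(i).

Now let $c>c_t$. Put $a(t)=(1-|t|/\Theta)_+$ with $\Theta>0$, and $B=2cF(0)$. Let $\mathcal C$ be the set of even, conditionally negative definite functions that vanish at $0$, are non-decreasing on $[0,\infty)$ and have a $B$-Lipschitz derivative. It is convex, and compact for locally uniform convergence.

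For $\Delta\in\mathcal C$, the function $2c\,aF(\Delta)$ is positive definite, by Schoenberg's theorem and the positive definiteness of $a$. It is non-increasing on $[0,\infty)$ and takes values in $[0,B]$. Its image under $\T$ has the integral form in \eqref{state}, so is conditionally negative definite. Together with \eqref{two} and \eqref{G}, this shows that $\Delta\mapsto\T(2c\,aF(\Delta))$ maps $\mathcal C$ continuously into itself. The Schauder--Tychonoff theorem gives a fixed point
\begin{equation}\label{reg}
\Delta^\Theta=\T\big(2c\,a\,F(\Delta^\Theta)\big).
\end{equation}

Let $\psi=(\Delta^\Theta)'$ and $0<T<\Theta$. By \eqref{G}, $\psi>0$ on $(0,\infty)$ and
\[
\psi(t)\ge a(T)\,cv'(\Delta^\Theta(T))\int_0^TG(t,s)\psi(s)\,ds .
\]
We apply Schur's test on $(0,T)$ to $\varphi(t)=\sin(\pi t/T)\,{\bf 1}_{|t|\le T}$. As $\varphi$ is odd, its Rayleigh quotient for $G$ is $\int\hat K|\hat\varphi|^2/\int|\hat\varphi|^2$. This is at least $\hat K(\pi/T)$ by Jensen's inequality, because $\hat K$ is a convex function of $\omega^2$. Therefore
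\[
a(T)\,cv'(\Delta^\Theta(T))\,\hat K(\pi/T)\le1 .
\]

Let $\Delta_c$ be any limit point of $\Delta^\Theta$ as $\Theta\to\infty$. By dominated convergence in \eqref{two} it is a stationary state, and it satisfies \eqref{univ}. For $t>\pi/\Upsilon$ we have $c\hat K(\pi/t)>1$, so $\Delta_c(t)>0$. Its function $\phi$ is monotone and so converges at infinity, which makes the state ergodic. Finally, \eqref{G} gives
\begin{equation}\label{zero}
\Delta_c'(t)=\int_0^\infty G(t,s)\,cv'(\Delta_c(s))\,\Delta_c'(s)\,ds>0\qquad(t>0).
\end{equation}

\subsection{The spectrum of a stationary state}

Let $\Delta$ be any non-zero stationary state, and let $\rho=\hat K\sigma$ on $\mathbb R\setminus\{0\}$. We say that $h\to h_\infty$ \emph{in mean} if $T^{-1}\int_0^T|h-h_\infty|\to0$.

Suppose that $\sigma(\{0\})>0$, so that $\phi$ has a positive time average. Then some set $E=\{\Delta\le C\}$ has positive upper density. Any family of disjoint translates $E+t_j$ has bounded cardinality, and for a maximal family $\mathbb R=\bigcup_j(t_j+E-E)$. Since $\sqrt\Delta$ is subadditive, $\Delta$ is bounded. Averaging \eqref{state} over time and using Fatou's lemma, we see that $\rho$ has a finite mass $s$. Thus $u=s-\Delta$ is the Fourier transform of $\rho$, and expanding $F(s-u)$ gives
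\begin{equation}\label{series}
\phi=\sum_{j\ge0}g_ju^j,\qquad \sigma=\sum_{j\ge0}g_j\,\rho^{*j},\qquad
g_j=\frac{2c\,|F^{(j)}(s)|}{j!}>0 .
\end{equation}
In particular $g_1=cv'(s)$.

\begin{lemma}\label{Lspec}
Let $\Delta$ be a non-zero stationary state.
\begin{itemize}
\item[(a)] If it is ergodic and $c_t=0$, then $\phi\to0$ in mean.
\item[(b)] If it is ergodic and $c_t>0$, then it is bounded, it tends in mean to $s$, and
\[
cv'(s)\le c_t\le cv(s)/s .
\]
\item[(c)] If it is not ergodic, then it is almost periodic. Moreover, if $w$ is the spectral measure of $cv'(\Delta)$, there is an even function $p>0$ on a finite symmetric set $S\not\ni0$ such that
\begin{equation}\label{gain}
\sum_{\omega,\omega'\in S}p(\omega)\,w(\{\omega-\omega'\})\,p(\omega')>\sum_{\omega\in S}\frac{p(\omega)^2}{\hat K(\omega)} .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Delta$ be ergodic with $\sigma(\{0\})>0$. The measure $\rho*\rho$ has no atoms and charges every neighbourhood of $0$. By \eqref{series}, $\rho\ge\hat K\,(g_1\rho+g_2\,\rho*\rho)$. Hence $\rho$ charges every neighbourhood of $0$, and $g_1\hat K\le1$ holds $\rho$-almost everywhere. It follows that $0<g_1\le c_t$.

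If $c_t=0$ this is impossible, so $\sigma(\{0\})=0$. As $\phi\ge0$, this proves (a). If $c_t>0$, then $\rho$ is finite, $\Delta$ is bounded and $\sigma(\{0\})>0$. Wiener's lemma shows that $u\to0$ in mean. Also $s\le\sigma(\mathbb R\setminus\{0\})/c_t=cv(s)/c_t$. This proves (b).

In case (c) we have $\sigma(\{0\})>0$, since no atom of $\sigma$ exceeds the one at $0$ when $\phi\ge0$. Split $\rho=\ra+\rc$ into its atomic and continuous parts, and put $w=\sum_{j\ge1}jg_j\,\ra^{*(j-1)}$. A convolution with a continuous factor is continuous. So away from $0$, Eq.\ \eqref{series} gives
\[
\ra/\hat K=\sum_jg_j\,\ra^{*j},\qquad \rc/\hat K\ge w*\rc+g_3\,\ra*\rc*\rc .
\]
Take $p(\omega)=\ra(\{\omega\})$. Summed over all atoms, the left side of \eqref{gain} exceeds the right side by $\sum_{j\ge2}(j-1)g_j\,\ra^{*(j+1)}(\{0\})$, and the term $j=3$ is positive. Hence \eqref{gain} holds for a large finite set $S$ of atoms.

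Suppose that $\rc\ne0$. Then for small $\delta>0$ the numbers $q(\omega)=\rc([\omega-\delta,\omega+\delta])$, $\omega\in S$, are positive and satisfy
\[
\sum_{\omega'\in S}w(\{\omega-\omega'\})\,q(\omega')\le q(\omega)/\hat K(|\omega|+\delta).
\]
As $\delta\to0$, Schur's test contradicts \eqref{gain}. So $\rc=0$. Then $\Delta$ is almost periodic, and $w$ is the spectral measure of $cv'(\Delta)=\sum_jjg_ju^{j-1}$.
\end{proof}

\subsection{Uniqueness}

The following identity replaces the conservation of energy in the one-particle picture. It is a nonlinear, two-solution version of the Hamiltonian argument of Cabr\'e and Sire \cite{CaS}, which Frank, Lenzmann and Silvestre \cite{FLS} applied to linear fractional equations with a monotone potential. Only one of the two solutions needs to be monotone. For later use we allow $n$ to be any positive measure on $(0,\infty)$ for which $\int n(d\lambda)|h_\lambda^+-h_\lambda^-|$ is locally bounded.

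\begin{lemma}\label{Lcomp}
Let $V$ be $C^1$ and strictly concave. Let $\Delta_1,\Delta_2$ be even $C^1$ functions that vanish at $0$, with $\Delta_1'>0$ on $(0,\infty)$. Suppose that $h=V(\Delta_2)-V(\Delta_1)$ is bounded and that $\Delta_2-\Delta_1=-\T h$. Put
\[
A(t)=\int_{\Delta_1(t)}^{\Delta_2(t)}[V(s)-V(\Delta_1(t))]\,ds,\qquad
D(t)=\int_0^t\Delta_1'\,\big[V'(\Delta_1)(\Delta_2-\Delta_1)-h\big]\,dt'.
\]
Then $D$ is non-decreasing on $[0,\infty)$, it vanishes identically only if $\Delta_1=\Delta_2$, and
\begin{equation}\label{ham}
\int n(d\lambda)\,\big[h_\lambda^+(t)h_\lambda^-(t)-h_\lambda^+(0)^2\big]=2A(t)+2D(t).
\end{equation}
Suppose in addition that $I=\int\lambda^{-2}n(d\lambda)<\infty$, that each $\Delta_j$ is bounded and tends in mean to $s_j$, and that $0\le V'\le1/I$ between $s_1$ and $s_2$. Then $\Delta_1=\Delta_2$.
\end{lemma}

\begin{proof}
The claims about $D$ follow from strict concavity. Differentiation gives $A'+D'=h\,(\Delta_2-\Delta_1)'$. By \eqref{Tdef} and \eqref{two}, this is half the derivative of the left side of \eqref{ham}. Both sides vanish at $t=0$, so \eqref{ham} holds.

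Under the additional assumptions, $\lambda h_\lambda^\pm$ is bounded uniformly in $\lambda$ and tends in mean to $h_\infty=V(s_2)-V(s_1)$. Averaging \eqref{ham} over time and dropping the term $h_\lambda^+(0)^2$ gives
\[
2A_\infty+2D(\infty)\le Ih_\infty^2,\qquad A_\infty=\int_{s_1}^{s_2}[V(s)-V(s_1)]\,ds .
\]
On the other hand $h_\infty^2=2\int_{s_1}^{s_2}[V(s)-V(s_1)]V'(s)\,ds\le2A_\infty/I$. Hence $D\equiv0$.
\end{proof}

We apply the lemma with $V=cv$, with $\Delta_1=\Delta_c$, and with $\Delta_2$ any non-zero ergodic state. Then $h=\phi_1-\phi_2$. If $c_t>0$, Lemma \ref{Lspec}(b) supplies the additional assumptions, so $\Delta_2=\Delta_c$.

Let $c_t=0$. For each of the two states, $\phi_\lambda^++\phi_\lambda^-$ is positive definite, so
\begin{equation}\label{dom}
0\le\phi^+_\lambda(t)+\phi^-_\lambda(t)\le2\phi_\lambda^+(0).
\end{equation}
Using \eqref{two} with $\phi$ in place of $h$, we get
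\[
\int n(d\lambda)\,[\phi_\lambda^+(0)^2-\phi_\lambda^+(t)\phi_\lambda^-(t)]=2\int_0^t\phi\,\Delta'\le4c\int_0^\infty F<\infty .
\]
The integrand is non-negative by \eqref{dom}, and $\phi_\lambda^\pm\to0$ in mean by Lemma \ref{Lspec}(a). Time averaging and Fatou's lemma give $\int n(d\lambda)\phi_\lambda^+(0)^2<\infty$.

By \eqref{dom} again, $|h_\lambda^+h_\lambda^-|\le[\phi_{1,\lambda}^+(0)+\phi_{2,\lambda}^+(0)]^2$, which is $n$-integrable. So the time average of $\int n(d\lambda)h_\lambda^+h_\lambda^-$ tends to zero. Since $V$ is increasing we have $A\ge0$, and \eqref{ham} forces $D\equiv0$.

Together with Lemma \ref{Lspec}, this proves Theorem \ref{T1}(ii). It also shows that $\Delta^\Theta\to\Delta_c$ as $\Theta\to\infty$.

\subsection{The Lyapunov exponent}\label{lyap}

Iterating \eqref{lin} gives
\begin{equation}\label{paths}
d_W(t,t)=\sum_{l\ge0}\int\prod_{j=0}^l k(t_j-t_{j+1}+s_j-s_{j+1})\prod_{j=1}^l W(t_j,s_j)\,dt_j\,ds_j ,
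\end{equation}
where both sequences decrease from $t_0=s_0=t$ to $t_{l+1}=s_{l+1}=0$. Chebyshev's integral inequality gives $k(t+t')\ge k(t)k(t')$. Keeping only those pairs of sequences that cross the time $T$ at the same step, we obtain
\begin{equation}\label{super}
d_W(T+\ell,T+\ell)\ge d_W(T,T)\;d_{W(T+\cdot,\,T+\cdot)}(\ell,\ell).
\end{equation}
For a stationary state, $d$ is therefore supermultiplicative, and $\Lambda$ exists by Fekete's lemma.

For a stationary state write $W(t)=cv'(\Delta(t))$. For $z>0$ put
\[
K_z(t)=\int n(d\lambda)\frac{e^{-(\lambda+z)|t|}}{2(\lambda+z)},\qquad
\hat K_z(\omega)=\int\frac{n(d\lambda)}{(\lambda+z)^2+\omega^2},\qquad B_z=W^{1/2}K_zW^{1/2},
\]
where $K_z$ acts on $L^2(\mathbb R)$ by convolution. The operator $B_z$ is positive semidefinite, has a positive kernel, and satisfies
\begin{equation}\label{ray}
\|B_z\|=\sup_\varphi\frac{\int W\varphi^2\,dt}{\frac1{2\pi}\int|\hat\varphi|^2/\hat K_z\,d\omega}\le c\hat K_z(0).
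\end{equation}
Take the Laplace transform of \eqref{paths} and integrate over the gaps $t_j-t_{j+1}$ at fixed differences $t_j-s_j$. Each gap produces a factor $K_z$, so
\[
\int_0^\infty e^{-2zt}d(t)\,dt=K_z(0)+\sum_{j\ge0}(\varphi_z,B_z^j\varphi_z),\qquad \varphi_z(t)=W(t)^{1/2}K_z(t)>0 .
\]
The series converges if $\|B_z\|<1$. If $\|B_z\|>1$, some bounded, compactly supported $\varphi\ge0$ has $(\varphi,B_z\varphi)>(\varphi,\varphi)$. Since $\varphi\le C\varphi_z$, the series then diverges. Thus
\begin{equation}\label{crit}
\|B_z\|<1\ \Rightarrow\ \Lambda\le z,\qquad \|B_z\|>1\ \Rightarrow\ \Lambda\ge z .
\end{equation}
With \eqref{ray} and \eqref{LFq} this gives $\Lambda\le\nu$.

For the lower bound we adapt the observation of \cite{SCS} that the time derivative of the state is a zero mode with a node. Let $\psi=\Delta_c'$ and $p=W\psi$. Since $\Delta_c\ge0$ and $|\Delta_c''|\le B$, we have $\psi^2\le2B\Delta_c$. Hence $\int W\psi^2\le C\int_0^\infty\sqrt s\,v'(s)\,ds<\infty$. Test $B_z$ on $W^{1/2}|\psi|$. As $p$ is odd,
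\begin{equation}\label{node}
(|p|,K_z|p|)=(p,K_zp)+4\int_0^\infty\!\!\int_0^\infty K_z(t+s)\,p(t)p(s)\,dt\,ds .
\end{equation}
By \eqref{zero} and Fatou's lemma, the first term has lower limit at least $\int W\psi^2$ as $z\downarrow0$. The second term is positive and increases as $z\downarrow0$. So $\|B_z\|>1$ for small $z$, and Theorem \ref{T1} is proved.

For $c>c_t$, all the other stationary states also have $\Lambda>0$. For $\Delta\equiv0$ this is because $\|B_z\|=c\hat K_z(0)$. For a non-ergodic state, insert $\varphi(t)=\chi(t/T)\sum_{\omega\in S}p(\omega)e^{i\omega t}$ in \eqref{ray}, with $p$ from Lemma \ref{Lspec}(c) and $\chi$ a smooth bump function. As $T\to\infty$ and then $z\to0$, the quotient tends to the ratio of the two sides of \eqref{gain}, which exceeds $1$.

\subsection{Selection of the state}\label{select}

We prove Theorem \ref{T2}(i). The limit $\Delta(t,s)$ exists and solves \eqref{mf} by Lemma \ref{Lmf} in the appendix. The velocity
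\begin{equation}\label{vel}
\partial_ty_\lambda(t)=\xi(t)-\lambda\int_0^te^{-\lambda a}\xi(t-a)\,da-\lambda e^{-\lambda t}y_\lambda(0)
\end{equation}
has variance bounded uniformly in $t$ and $\lambda$. In particular $\sqrt\Delta$ is Lipschitz.

Let $c<c_t$, fix $t>0$ and put $\bar r=\limsup_T\Delta(T+t,T)$. As a function of $T$, the increment $y_\lambda(T+t)-y_\lambda(T)$ relaxes at rate $\lambda$ under a force of variance $cv(\Delta(T+t,T))\le c\Delta(T+t,T)$. Its variance therefore has upper limit at most $c\bar r/\lambda^2$. Integrating over $\lambda$ gives $\bar r\le(c/c_t)\bar r$, so $\bar r=0$.

Now let $c>c_t$, and suppose that $\Delta(T+t,T+s)\to\bar\Delta(t-s)$. The convergence is locally uniform. By dominated convergence, the covariance of \eqref{vel} tends to that of the stationary velocity driven by a force of covariance $cF(\bar\Delta)$. So $\bar\Delta$ is a stationary state. Assume that $\bar\Delta\ne\Delta_c$. Then $\bar\Delta$ is almost periodic and has a positive Lyapunov exponent. We show that this is impossible, because nearby trajectories would have to separate and also to return.

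Consider two trajectories in the same field. Let their initial data be jointly Gaussian, each with the given law, and at mean squared distance $\delta$. Let $e_\delta(t,s)$ be the limiting scalar product of their differences at times $t$ and $s$. By symmetry, the squared distance between the first trajectory at time $t$ and the second at time $s$ tends to $\Delta+e_\delta$. The difference of their forces thus has covariance $c[v(\Delta+e_\delta)-v(\Delta)]$, and Lemma \ref{Lmf} gives
\begin{equation}\label{rep}
e_\delta(t,s)=\delta\,k(t+s)+c\int_0^t\!\!\int_0^sk(t-t'+s-s')\,[v(\Delta+e_\delta)-v(\Delta)](t',s')\,ds'dt'.
\end{equation}
Picard iteration shows that $e_\delta$ is positive, is continuous and increasing in $\delta$, and vanishes as $\delta\to0$. By concavity of $v$, we have $e_\delta=\delta\,d_W$ for some $W\ge cv'(\Delta+e_\delta)$.

Put $r_\delta(t)=e_\delta(t,t)$. Then $e_\delta(t,s)^2\le r_\delta(t)r_\delta(s)$. Since $v(s)\le s$, Gronwall's lemma gives $r_\delta(T+t)\le e^{2\sqrt c\,t}r_\delta(T)$. Choose $\ell$ such that the growth factor of $\bar\Delta$ satisfies $d(\ell)>2$. By \eqref{super}, there are $T_0$ and $r_0>0$ such that for all $\delta$
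\begin{equation}\label{double}
r_\delta(T+\ell)\ge2\min(r_\delta(T),r_0)\qquad(T\ge T_0).
\end{equation}
This follows directly when $r_\delta(T)\le r_0$. Otherwise we decrease $\delta$ until $r_\delta(T)=r_0$ and use monotonicity.

For fixed $\delta$, Eq.\ \eqref{double} gives $r_\delta(T)\ge r_0$ for all large $T$. For each large $T$ we can therefore decrease $\delta$ so that $r_\delta(T)=r_0/4$. By almost periodicity there is a multiple $\theta\ge2\ell$ of $\ell$ with $\bar\Delta(\theta)<r_0/64$. Eq.\ \eqref{double} gives $r_\delta(T+\theta)\ge r_0$. But for large $T$ the triangle inequality gives
\[
\sqrt{r_\delta(T+\theta)}\le\sqrt{r_\delta(T)}+2\sqrt{\Delta(T+\theta,T)}\le\tfrac34\sqrt{r_0}.
\]
This contradiction proves that $\bar\Delta=\Delta_c$.

\subsection{Realisation of the state}

We prove Theorem \ref{T2}(ii). Let $a$ and $\Delta^\Theta$ be as in \eqref{reg}. Since $a$ is positive definite and $a(0)=1$, the kernel $a(t-s)-a(t)a(s)$ is positive semidefinite. Let $\zeta_i$ be i.i.d.\ centred Gaussian processes, independent of ${\bf f}$, with covariance
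\[
[a(t-s)-a(t)a(s)]\;cF(\Delta^\Theta(t-s)).
\]
Consider the driven system
\begin{equation}\label{driven}
\partial_tx_i^0=-\mu_ix^0_i+a(t)f_i({\bf x}^0)+\zeta_i(t),\qquad
x^0_i(-\Theta)=\int_0^\infty e^{-\mu_it'}\zeta_i(-\Theta-t')\,dt'.
\end{equation}
Define ${\bf x}$ and ${\bf x}'$ to equal ${\bf x}^0$ for $t<0$. At $t=0$ they receive independent centred Gaussian kicks of variance $\delta/2$ per coordinate, and afterwards they follow \eqref{ode}. Since ${\bf f}$ is homogeneous and independent of $\zeta$, we may move the origin to ${\bf x}^0(-\Theta)$. This adds the force $-\mu_ix_i^0(-\Theta)$, which has bounded variance. Lemma \ref{Lmf} then applies to the three trajectories.

If $\xi$ has covariance $cF(\Delta^\Theta(t-s))$, then $a\xi+\zeta$ is stationary on the whole line, with covariance $a(t-s)\,cF(\Delta^\Theta(t-s))$. By \eqref{reg}, $\Delta^\Theta(t-s)$ therefore solves the mean-field equations for \eqref{driven}, and by uniqueness it is their solution.

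On a fixed interval $[0,T]$, both $1-a$ and the variance of $\zeta$ tend to zero as $\Theta\to\infty$. The limiting distance $r(t)$ between ${\bf x}$ and ${\bf x}^0$ thus satisfies
\[
r(t)\le\sqrt\delta+o(1)+\sqrt c\int_0^tr .
\]
So the mean-field function $\Delta(t,s)$ of ${\bf x}$ tends to $\Delta_c(t-s)$ as $\Theta\to\infty$ and $\delta\to0$. The pair ${\bf x},{\bf x}'$ satisfies \eqref{rep}, and Gronwall's lemma gives $e_\delta(t,t)/\delta\to d(t)$ in the same limit. Letting $\Theta\to\infty$ and $\delta\to0$ slowly enough with $N$ completes the proof.

\section{Analysis of the chaotic state for a power law relaxation spectrum}\label{pow}

We now assume \eqref{PL}. The kernel $K=K_0$ is even, integrable and decreasing on $[0,\infty)$, and $K(t)\asymp t^{1-\eta}$ at infinity. By \eqref{series},
\begin{equation}\label{ueq}
u=K*[\ce\,u+q(u)],\qquad q(u)=\sum_{j\ge2}g_ju^j .
\end{equation}
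Put $L(\omega)=1/\hat K(\omega)-c_t$, so that $L(\Upsilon)=\epsilon$. By the Cauchy--Schwarz inequality, $1/\hat K$ is a concave function of $\omega^2$ with slope at least $1$. Hence
\begin{equation}\label{Lprop}
L(\omega)\ge\omega^2,\qquad 0\le\omega L'(\omega)\le2L(\omega).
\end{equation}
As $\omega\to0$, the difference
\[
\hat K(0)-\hat K(\omega)=\omega^2\int\frac{n(d\lambda)}{\lambda^2(\lambda^2+\omega^2)}
\]
is asymptotic to a positive multiple of $|\omega|^{\eta-2}$, $\omega^2\ln(1/|\omega|)$ or $\omega^2$, according as $\eta<4$, $\eta=4$ or $\eta>4$. In every case
\begin{equation}\label{rv}
L(\Upsilon\omega)/\epsilon\to|\omega|^\alpha\qquad(c\downarrow c_t).
\end{equation}
For $\eta<4$, substituting $\lambda=|\omega|\lambda'$ in the integral for $\hat K'$ also gives $\omega L'/L\to\alpha$ as $\omega\to0$.

\subsection{The profile at the threshold}

\emph{Uniqueness for \eqref{prof}.} The function $(1+|\omega|^\alpha)^{-1}$ has the Stieltjes representation $\int n_\alpha(d\lambda)/(\lambda^2+\omega^2)$. Here $n_2=\delta_1$, and for $\alpha<2$
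\[
n_\alpha(d\lambda)=\frac2\pi\,\frac{\lambda^{\alpha+1}\sin(\pi\alpha/2)}{1+2\lambda^\alpha\cos(\pi\alpha/2)+\lambda^{2\alpha}}\,d\lambda .
\]
Let $(U,m)$ solve \eqref{prof}, and put $\Phi=U(0)-U$ and $V(y)=2y-y^2$. Then $\Phi=-\T V(\Phi)$, where $\T$ is built from $n_\alpha$. The integrals converge because $|h_\lambda^+-h_\lambda^-|\le2\lambda^{-2}\sup|h'|$ and $\int\lambda^{-2}n_\alpha(d\lambda)=1$. By \eqref{G}, $\Phi'>0$ on $(0,\infty)$. Also $\Phi(\infty)\in[\frac12,1]$, and $0\le V'\le1$ on this interval. Lemma \ref{Lcomp} shows that there is at most one solution.

\medskip\noindent\emph{Compactness.} Let $\Phi_c(t)=(cb/\epsilon)\,\Delta_c(t/\Upsilon)$. The inequality $c_t\le cv(s_\infty)/s_\infty$ gives $s_\infty\to0$ and $\limsup\Phi_c(\infty)\le1$ as $c\downarrow c_t$.

The sum rule \eqref{sum} reads $\int\omega^2(L-\epsilon)\,\rho(d\omega)=0$. By \eqref{rv} there is a constant $C_0>1$ with $L\ge2\epsilon$ for $|\omega|\ge C_0\Upsilon$. Hence
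\[
\int_{|\omega|\ge C_0\Upsilon}\omega^2\rho(d\omega)\le\int_{|\omega|\le\Upsilon}\omega^2\rho(d\omega),
\qquad\text{so}\qquad |\Delta_c''|\le(C_0^2+1)\Upsilon^2s_\infty .
\]
Thus $\Phi_c$, $\Phi_c'$ and $\Phi_c''$ are uniformly bounded. Along a subsequence, $\Phi_c\to\Phi$ in $C^1_{\rm loc}$ and $\Phi_c(\infty)\to y_*\le1$. Eqs.\ \eqref{univ} and \eqref{rv} give $2\Phi(t)\ge1-(\pi/t)^\alpha$, so $\frac12\le\Phi(\infty)\le y_*$.

\medskip\noindent\emph{The limit equation.} For $\epsilon<c_t$, let $J_c$ have Fourier transform $\epsilon/(\epsilon+L(\Upsilon\omega))$. It is a probability density, as one sees by expanding $\epsilon\hat K/(1-(c_t-\epsilon)\hat K)$ in a geometric series. By \eqref{rv} it converges weakly to $J$. Eq.\ \eqref{ueq} is equivalent to
\begin{equation}\label{resc}
\begin{gathered}
\Phi_c(\infty)-\Phi_c=J_c*[V_c(\Phi_c(\infty))-V_c(\Phi_c)],\\
V_c(y)=\frac{cb}{\epsilon^2}\,\big[cv(s)-(c_t-\epsilon)s\big]_{s=\epsilon y/(cb)} .
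\end{gathered}
\end{equation}
Since $V_c\to V$ in $C^1_{\rm loc}$, we get $y_*-\Phi=J*[V(y_*)-V(\Phi)]$. At $t=\infty$ this says that
\[
(y_*-\Phi(\infty))\,(1-y_*-\Phi(\infty))=0 .
\]
As $\frac12\le\Phi(\infty)\le y_*$, either alternative gives $y_*=\Phi(\infty)$. The monotone functions $\Phi_c$ therefore converge uniformly, and $U=y_*-\Phi$, $m=2y_*-1$ solve \eqref{prof}. By uniqueness the whole family converges. Expanding $v'$ gives $(c_t-\ce)/\epsilon\to2y_*-1=m_\alpha$. The equation at $t=0$ gives $U(0)<(1-m)U(0)+U(0)^2$, that is, $m_\alpha<1$.

\medskip\noindent\emph{Identification.} For $1/3<\alpha<2$, the equation $|\partial_t|^\alpha Q+Q=Q^2$ has an even, positive solution in $H^{1+\alpha}(\mathbb R)$ that decreases on $[0,\infty)$ \cite[Proposition 1.1]{FL}. For $\alpha=2$ take $Q=\frac32\cosh^{-2}(t/2)$. Bootstrapping puts $Q$ in every Sobolev space, and $Q=J*Q^2$ gives $Q(0)>1$. The rescaling of $Q$ stated in Theorem \ref{T3} solves \eqref{prof}, so it equals $U_\alpha$. The uniqueness of $Q$ itself is known \cite{AT,FL,FW} and is not needed here. For $\alpha=1$ we have $Q=2/(1+t^2)$.

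For $\alpha=1/3$ we use the classical identity for the Sobolev extremal \cite{Lieb},
\[
|\partial_t|^{1/3}(1+t^2)^{-1/3}=2^{1/3}\,\frac{\Gamma(2/3)}{\Gamma(1/3)}\,(1+t^2)^{-2/3}.
\]
It shows that the profile listed after Theorem \ref{T3} solves \eqref{prof} with $m=0$. For $\alpha<1/3$, the equality $m_\alpha=0$ follows from Theorem \ref{T4}(i), whose proof does not use Theorem \ref{T3}.

\subsection{The Lyapunov exponent at the threshold}

Put $W_c=V_c'(\Phi_c)$. Since $m_\alpha<1$, it lies between two positive constants for $c$ close to $c_t$. Differentiating \eqref{resc} gives $\Phi_c'=J_c*(W_c\Phi_c')$. Apply \eqref{node} with $J_c$ in place of $K_z$ and with $p=W_c\Phi_c'$. The first term equals $\int W_c\Phi_c'^2$, which is bounded. The second is bounded below, because $J_c\to J>0$ weakly and $\Phi_c'\to\Phi'>0$ uniformly on $[1,2]$. So $\|W_c^{1/2}J_cW_c^{1/2}\|\ge1+\kappa$ for some $\kappa>0$ independent of $c$.

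Let $\beta=\|B_0\|\ge1$. By \eqref{ray}, $W\le\beta(c_t+L)$ as quadratic forms, where $L$ acts as a Fourier multiplier. Hence
\[
\epsilon\,W_c(\Upsilon\,\cdot)=W-c_t+\epsilon\le\Big[1+(\beta-1)\frac{c_t}\epsilon\Big](\epsilon+L).
\]
The bracket is therefore at least $1+\kappa$, that is, $\beta\ge1+\kappa\epsilon/c_t$.

The difference $\hat K(\omega)-\hat K_z(\omega)$ is largest at $\omega=0$. There it is asymptotic to a multiple of $z^{\eta-2}$, $z\ln(1/z)$ or $z$, according as $\eta<3$, $\eta=3$ or $\eta>3$. At $z=\nu$ it equals $\epsilon/(cc_t)$. So for fixed $\theta>0$,
\[
\|B_{\theta\nu}\|\ge\beta-c\,[\hat K(0)-\hat K_{\theta\nu}(0)]\ge1+\frac\epsilon{c_t}\Big[\kappa-\theta^{\min(\eta-2,1)}-o(1)\Big].
\]
For small $\theta$, Eq.\ \eqref{crit} gives $\theta\nu\le\Lambda\le\nu$. This completes the proof of Theorem \ref{T3}.

\subsection{Non-critical states}

Let $M=c_t-\ce\ge0$ and $h=q(u)$. We iterate \eqref{ueq}. The remainder $(\ce K)^{*j}*u$ has spectral measure $(\ce\hat K)^j\rho$, so it tends to zero. Thus
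\begin{equation}\label{R}
u=R*h,\qquad R=\sum_{j\ge0}\ce^{\,j}K^{*(j+1)},\qquad \hat R=\frac1{M+L}.
\end{equation}
Convolution preserves the class of even non-negative functions that are non-increasing on $[0,\infty)$, so $R$ belongs to this class. Summing Parseval's identity term by term gives
\begin{equation}\label{fej}
\int R(t)\Big(1-\frac{|t|}T\Big)_+dt=\frac1{2\pi}\int\frac{4\sin^2(\omega T/2)}{T\omega^2}\,\frac{d\omega}{M+L(\omega)} .
\end{equation}

We now prove Theorem \ref{T4}(ii). Its first case follows from $m_\alpha>0$. If $\eta\ge3$, then $L(\omega)=O(|\omega|)$ at the origin. With $M=0$, the integral \eqref{fej} would be infinite, and so would $u(0)$. This settles the second case.

Next let $c\to\infty$. Then $s_\infty\to\infty$, because $\ce\le c_t$. Since $\Delta_c(t)\le cF(0)t^2$, the bracket in \eqref{ueq}, which equals $2c[F(\Delta_c)-F(s_\infty)]$, is at least a constant times $c$ for $|t|\le c^{-1/2}$. Hence $s_\infty=u(0)\ge C^{-1}\sqrt c$. By dominated convergence, $s^2v'(s)=2\int(rs)^2e^{-rs}r^{-1}\gamma(dr)\to0$ as $s\to\infty$. So $\ce\to0$.

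Finally suppose that $M>0$, and let $p=c_tK$, a probability density. For some $\theta<1$ and $T_0$, the bracket in \eqref{ueq} is at most $\theta c_tu+C{\bf 1}_{[-T_0,T_0]}$. Iterating gives
\[
u\le C\sum_{j\ge1}\theta^{j}\,p^{*j}*{\bf 1}_{[-T_0,T_0]} .
\]
If $j$ numbers add up to $t$, one of them has modulus at least $|t|/j$. Hence $p^{*j}(t)\le j\,p(t/j)\le Cj^\eta|t|^{1-\eta}$, and $u(t)\le Ct^{1-\eta}$. The matching lower bound follows from $u(t)\ge\ce\,u(1)K(t+1)$.

\subsection{The critical phase}

Let $2<\eta<7/3$, so that $\alpha<1/3$. Then $\hat R$ is integrable even when $M=0$, so $R$ is bounded and continuous. Both claims of Theorem \ref{T4}(i) follow from a localised form of Pohozaev's dilation argument \cite{Po}.

\begin{lemma}\label{Lpoh}
For $c$ close enough to $c_t$, there is a constant $C$ such that for all $T>0$
\begin{equation}\label{poh}
\int_{-T}^Tu\,h\,dt\le C\,u(T)\int_{-T}^Th\,dt .
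\end{equation}
\end{lemma}

\begin{proof}
Denote the left side by $S$. Split $h=h_1+h_2$ with $h_2=\min(h,h(T))$, and let $u_j=R*h_j$. These four functions are even and non-increasing on $[0,\infty)$. The function $h_1$ is Lipschitz and supported in $[-T,T]$. We estimate $X=-\int t\,u'h_1\,dt$ in two ways.

Let $\mathcal Q(y)=\int_0^yq$. As $q$ is a power series with positive coefficients starting at degree two, $\mathcal Q(y)\le y\,q(y)/3$. Integration by parts gives
\begin{equation}\label{up}
X=\int_{-T}^T\big[\mathcal Q(u)-\mathcal Q(u(T))-h(T)(u-u(T))\big]\,dt\le\frac S3 .
\end{equation}

For the lower bound we use $tu_2'\le0$, and the fact that $(th_1)'$ has Fourier transform $-\omega\hat h_1'$. The function $\omega\hat R$ is absolutely continuous and vanishes at $0$ and at infinity. Therefore
\[
X\ge\int u_1\,(th_1)'\,dt=\frac1{4\pi}\int(\omega\hat R)'\,\hat h_1^2\,d\omega .
\]
Fix $\alpha'\in(\alpha,1/3)$, and $\omega_0>0$ such that $\omega L'\le\alpha'L$ for $|\omega|\le\omega_0$. Using \eqref{Lprop} for $|\omega|>\omega_0$, we find for all $\omega\neq0$ that
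\[
(\omega\hat R)'=\hat R\,\Big(1-\frac{\omega L'}{M+L}\Big)\ge(1-\alpha')\hat R-\frac2{\omega_0^2}.
\]
Since $q(y)/y$ increases, $h_1\le h\le(c-\ce)\,u$. Consequently
\begin{equation}\label{low}
X\ge\frac{1-\alpha'}2\int u_1h_1\,dt-\frac{c-\ce}{\omega_0^2}\,S .
\end{equation}

For $s\ge0$ we have $h_2(T-s)\ge h_2(s)$. Hence $u(T)\ge\int_0^\infty R\,h_2=u_2(0)/2$, and so $u_1\ge u-2u(T)$. On $[-T,T]$ we also have $h(T)\,u\le u(T)\,h$. It follows that
\[
\int u_1h_1\,dt\ge S-3u(T)\int_{-T}^Th\,dt .
\]
Combining this with \eqref{up} and \eqref{low}, we obtain
\[
\Big[\frac{1-\alpha'}2-\frac13-\frac{c-\ce}{\omega_0^2}\Big]\,S\le\frac32\,u(T)\int_{-T}^Th\,dt .
\]
As $c\downarrow c_t$ we have $s_\infty\to0$, so $c-\ce\to0$. The bracket is then positive, because $\alpha'<1/3$.
\end{proof}

Fix $c$ as in the lemma. If $M>0$, then $u\asymp t^{1-\eta}$ and $h$ is integrable. The right side of \eqref{poh} then tends to zero as $T\to\infty$, while the left side is positive and increasing. Hence $M=0$, that is, $\ce=c_t$.

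It remains to find the decay of $u$. Since $cv'(\Delta_c)\ge\ce+2g_2u$, Eq.\ \eqref{univ} gives the upper bound
\[
2g_2\,u(t)\le L(\pi/t)\asymp t^{-\alpha}\qquad(t\to\infty).
\]
For the lower bound, note that $h\asymp u^2$. Jensen's inequality and \eqref{poh} then give
\begin{equation}\label{rh}
\frac1T\int_0^Th\,dt\le C\,u(T)^2 .
\end{equation}
We have $L(\omega)\ge C^{-1}|\omega|^\alpha$ for all $\omega$. So \eqref{fej} gives $\int_{-T}^TR\le CT^\alpha$, and by monotonicity $R(T)\le CT^{\alpha-1}$.

Use again the splitting $u=u_1+u_2$ at time $T$. First, $u_1(2T)\le R(T)\int h_1$. Second, $h_2$ is a mixture of indicator functions of intervals, with total weight $h(T)$. Hence $u_2(2T)-u_2(4T)\le h(T)\int_{-T}^TR$. With \eqref{rh} at time $4T$, these bounds give
\[
u(2T)-u(4T)\le CT^{\alpha-1}\int_0^{4T}h\,dt\le C'\,T^\alpha\,u(4T)^2 .
\]
Thus $1/u(4T)-1/u(2T)\le C'T^\alpha$. Summing over dyadic $T$ gives $1/u(t)\le C''t^\alpha$ for $t\ge1$. This completes the proof of Theorem \ref{T4}.

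\section{Conclusion}\label{con}

For forces with no gradient part, the threshold found by counting equilibria is also the exact threshold for stationary mean-field chaos, for every bounded spectrum of positive rates. Above it there is a single non-zero ergodic state, and no other stationary state can be the limit of the motion from Gaussian initial data. For power law spectra with $\eta>2$, the quantities $\Upsilon$ and $\nu$ of the counting problem set the frequency and the instability rate of this state near the threshold. Its shape carries further information. It is a soliton for $\eta>7/3$, while for $2<\eta<7/3$ the state is exactly critical on an interval of couplings.

Several questions remain open. We have not proved that $\Delta(T+t,T)$ converges as $T\to\infty$ for $c>c_t$, so persistent oscillations in $T$ are not excluded. All our statements take $N\to\infty$ before the long-time limit. We do not know whether the critical couplings form a single interval, and we have not decided whether the state is exactly critical near the threshold when $\eta=7/3$. Finally, a gradient component adds a self-consistent memory term to \eqref{mf}, which our uniqueness argument does not cover.

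\appendix

\section{Derivation of the mean-field equations at finite times}\label{app}

Limits of this kind are classical for asymmetric couplings \cite{BG}. We include a short proof for our setting, by Gaussian conditioning in the spirit of \cite{Bo}.

On a bounded time interval, which we take to be $[0,T]$, consider finitely many trajectories in the same field:
\begin{equation}\label{gen-sys}
y_i^p(t)=z_i^p(t)+\int_0^te^{-\mu_i(t-t')}a^p(t')\,f_i({\bf y}^p(t'))\,dt'.
\end{equation}
The functions $a^p$ are bounded and deterministic. The families $(z_i^p)_p$ are centred Gaussian processes, independent over $i$ and independent of ${\bf f}$. Each has the law of a family $(z_\lambda^p)_p$ at $\lambda=\mu_i$, whose covariance is bounded and is continuous in $\lambda\in(0,\mu]$. The processes are right-continuous. Apart from finitely many fixed jump times, they are absolutely continuous, with derivatives of bounded variance.

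Let $\Delta^{pq}(t,s)$ be a kernel of squared distances in a Hilbert space. Let $\xi^p$ be centred Gaussian processes, independent of $z$, with $\av{\xi^p(t)\xi^q(s)}=cF(\Delta^{pq}(t,s))$. Put
\[
y_\lambda^p(t)=z_\lambda^p(t)+\int_0^te^{-\lambda(t-t')}a^p\,\xi^p\,dt',\qquad
(\mathcal S\Delta)^{pq}(t,s)=\int n(d\lambda)\av{(y_\lambda^p(t)-y_\lambda^q(s))^2}.
\]

\begin{lemma}\label{Lmf}
The equation $\Delta=\mathcal S\Delta$ has a unique solution. The kernel $\Delta_N^{pq}(t,s)=\|{\bf y}^p(t)-{\bf y}^q(s)\|^2$ converges to it uniformly, in probability.
\end{lemma}

\begin{proof}
Write $|\Delta|_\theta$ for the supremum of $|\Delta^{pq}(t,s)|$ over all $p,q$ and $t,s\le\theta$. Since $F$ is Lipschitz,
\[
|\mathcal S\Delta-\mathcal S\tilde\Delta|_\theta\le C\int_0^\theta|\Delta-\tilde\Delta|_{\theta'}\,d\theta'.
\]
Picard iteration gives existence and uniqueness. By Gronwall's lemma it remains to show that $|\Delta_N-\mathcal S\Delta_N|_T\to0$ in probability.

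For Euclidean unit vectors ${\bf e},{\bf e}'$, consider the Gaussian processes $N^{-1/2}\,{\bf e}\cdot{\bf f}({\bf y})$ and ${\bf e}\cdot\nabla{\bf f}({\bf y})\,{\bf e}'$. They have variance $O(1/N)$. Their increments have variance at most $C/N$ times the sum of the squared increments of ${\bf e}$, ${\bf e}'$ and ${\bf y}$, the last measured in $\|\cdot\|$. We apply the Sudakov--Fernique and Borell inequalities, with a union bound over integer $R$. With probability tending to one,
\[
\sup_{\|{\bf y}\|\le R}\big(\|{\bf f}({\bf y})\|+\|\nabla{\bf f}({\bf y})\|_{\rm op}\big)\le C(1+R)\qquad\text{for all }R>0 .
\]
The trajectories are therefore bounded, and $\frac12$-H\"older between jumps, with constants that are tight in $N$.

Choose a time grid containing the jump times. In \eqref{gen-sys}, evaluate ${\bf f}$ at the position at the last grid time. By Gronwall's lemma, the resulting change in the trajectories tends to zero in probability when $N\to\infty$ and then the mesh tends to zero.

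The discretised system evaluates ${\bf f}$ at finitely many points ${\bf q}_1,{\bf q}_2,\dots$, each determined by $z$ and the earlier values of ${\bf f}$. Successive Gaussian conditioning gives
\[
f_i({\bf q}_j)=\sum_{l\le j}\Gamma_{jl}\,\chi_{il},\qquad(\Gamma\Gamma^T)_{jl}=cF(\|{\bf q}_j-{\bf q}_l\|^2).
\]
Here the $\chi_{il}$ are i.i.d.\ standard normal variables, independent of $z$; fresh variables are used whenever a conditional variance vanishes. The random matrix $\Gamma$ is bounded and does not depend on $i$. For every bounded continuous $w$, the law of large numbers therefore gives, in probability,
\begin{gather*}
\frac1N\sum_iw(\mu_i)f_i({\bf q}_j)f_i({\bf q}_l)-cF(\|{\bf q}_j-{\bf q}_l\|^2)\int w\,dn\to0,\\
\frac1N\sum_iw(\mu_i)f_i({\bf q}_j)\,z_i^p(t)\to0 .
\end{gather*}
The empirical covariances of $z$ converge as well. Expanding the squared distances, we see that they satisfy $\Delta=\mathcal S\Delta$, with the times inside $F$ rounded down, up to an error that vanishes as $N\to\infty$. The H\"older bounds make this uniform in $t$ and $s$. Letting the mesh tend to zero finishes the proof.
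\end{proof}

\end{document}
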